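# Oracle Lower Bounds for Log-Concave Sampling in $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a density on $\mathbb R^d$ whose potential is smooth and strongly convex with respect to an $\ell_p$ norm, a problem posed by Chatterji, Bartlett and Long. The condition number $\kappa$ of such a potential is at least $d^{|1-2/p|}$. For $p>2$ and $\kappa$ within a polylogarithmic factor of this minimum, we show that every randomized sampler needs $\widetilde\Omega(d^{\gamma_p})$ gradient queries, where $\gamma_p=\min\{\frac{p-2}{p+2},\frac{p}{2p+2}\}$. The bound holds even if the gradients are exact and the minimizer is given. It also bounds the number of rounds of a sampler that makes polynomially many queries per round.

As a power of $\kappa$, the bound has exponent greater than $1/2$ for every finite $p>2$, and the exponent reaches $1/\sqrt2$. The square-root dependence associated with accelerated methods is therefore unattainable in these norms. The proof hides a multiscale strongly convex chain in the boundary of a convex body, so that it governs where the mass of the target lies without moving the mode.

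## 1 Introduction

Gradient-based samplers for a density $\pi\propto e^{-f}$ are usually analyzed when $f$ is smooth and strongly convex in the Euclidean norm. Chatterji, Bartlett and Long [CBL22] proved an oracle lower bound for this class, driven by noise in the gradients. They asked how the complexity depends on the condition number $\kappa$, and what it becomes when smoothness and strong convexity are measured in an $\ell_p$ norm.

Much is now known in the Euclidean case. Chen et al. [CCDR26] determined how the dependence on accuracy changes with the tails of the noise, and Ou and Wang [OW26] gave tight bounds in fixed dimension. With exact gradients, Gaussian targets cost $\min\{d,\sqrt\kappa\}$ queries up to logarithmic factors [CdDL+24, ZS26a]. For general targets with $\kappa=2$ and a known minimizer, constant accuracy costs at least $\exp(\Omega(\log^{1/3}d))$ queries [ZS26b] and at most $d^{o(1)}$ [Ope26]. Dogariu [Dog26] gave sharp lower bounds on the number of parallel rounds at fixed $\kappa$. A lower bound linear in $\kappa$ is known when strong log-concavity is relaxed to a log-Sobolev inequality [ZS26b]. For strongly log-concave targets, in any norm, we know of no earlier lower bound whose exponent in $\kappa$ exceeds $1/2$.

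For other norms there are samplers built on a known mirror map or regularizer [AC21, GLL+23], but the closest lower bounds come from optimization. For $p\ge2$, minimizing a smooth convex function over the $\ell_p$ ball to accuracy $\delta$ takes about $\delta^{-p/(p+2)}$ queries [NN85, GN15]. This remains true for randomized and parallel methods in high dimension [DG20].

Three obstacles separate those bounds from the sampling question.

- The hard functions are not strongly convex. Adding a fixed strongly convex regularizer reduces the resulting bound to $\sqrt\kappa$ or less (see Section 3).
- Samplers are randomized. The usual way to defeat randomization is to increase the dimension, and in $\ell_p$ this increases the condition number.
- A sampler is normally given the minimizer, so the difficulty of finding it is irrelevant.

We overcome all three.

### 1.1 Our Contributions

For $2<p\le\infty$ define
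$$
\gamma_p=\min\Big\{\frac{p-2}{p+2},\ \frac{p}{2p+2}\Big\},\qquad 
\theta_p=\frac{\gamma_p}{1-2/p}=\min\Big\{\frac p{p+2},\ \frac{p^2}{2(p+1)(p-2)}\Big\},
$$
taking limits at $p=\infty$. Theorem 4 shows that $\widetilde\Omega(d^{\gamma_p})$ rounds of queries are needed for potentials that are almost as well conditioned as the norm permits. In terms of the condition number it reads as follows.

**Corollary 1.** *Fix $2<p<\infty$. For every sufficiently large $\kappa$ there is a dimension $d\le\kappa^{p/(p-2)}$ with the following property. Suppose an algorithm achieves total variation error at most $0.99$ for every potential on $\mathbb R^d$ that is $\kappa$-smooth and $1$-strongly convex in $\ell_p$ and is minimized at the origin. Then it uses $\widetilde\Omega(\kappa^{\theta_p})$ value and gradient queries. Since $\theta_p>1/2$, no sampler has complexity $\sqrt\kappa\,d^{o(1)}$.*

| $p$ | $3$ | $4$ | $2+2\sqrt2$ | $8$ | $\infty$ |
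|---|---|---|---|---|---|
| exponent $\gamma_p$ of $d$ | $1/5$ | $1/3$ | $\sqrt2-1$ | $4/9$ | $1/2$ |
| exponent $\theta_p$ of $\kappa$ | $3/5$ | $2/3$ | $1/\sqrt2$ | $16/27$ | $1/2$ |

For $p<2$, a short reduction from Gaussian sampling gives a polynomial bound as well (Proposition 5). Together with [Ope26], this singles out $p=2$ as the only case in which nearly best-conditioned targets escape a polynomial lower bound.

Section 2 describes the model. Section 3 states the properties of the chain, and Section 4 uses it to build the hard targets and prove the theorem. Section 5 lists open problems. The supporting proofs are in the appendices.

### 1.2 Notation

We write $|x|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\nabla^2f(x)[v]=v^\top\nabla^2f(x)v$. The letter $C$ denotes a universal constant whose value may change from line to line. The notation $\widetilde\Omega$ hides logarithmic factors and constants depending on $p$.

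## 2 Definitions and Problem Set-up

**Definition 1.** The class $\mathcal F_p(d,\kappa)$ consists of the $C^1$ functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ and $\nabla f(0)=0$ such that, for all $x,y$,
$$
\tfrac12\|x-y\|_p^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac\kappa2\|x-y\|_p^2. \tag{1}
$$
The target $\pi_f$ has density proportional to $e^{-f}$.

It is well known that this forces $\kappa\ge d^{|1-2/p|}$ (see, e.g., [dAGJ18]). To see it, build a random sign vector $X$ one coordinate at a time. By (1), $d\le2\,\mathbb Ef(X)\le\kappa d$, and also $d^{2/p}\le 2f(X)\le\kappa d^{2/p}$. A multiple of $|x|^2$ attains the minimum.

Our functions will be $C^1$ everywhere and $C^2$ outside finitely many hyperplanes. For such functions, Hessian bounds outside the hyperplanes imply the corresponding inequalities of the form (1). This follows by integrating along segments contained in none of the hyperplanes, and then by continuity.

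**Definition 2.** An *$n$-round sampler* $\mathsf{Alg}$ has access to an independent random seed. In each of $n$ rounds it chooses up to $d^{\log d}$ points, as a measurable function of the seed and the earlier answers, and receives $f$ and $\nabla f$ at each of them. It then outputs a point, whose law we denote by $\mathsf{Alg}[n;f]$.

This includes every algorithm that makes $n$ sequential queries. A sampler can also add noise to its own answers, so our bounds hold for the stochastic gradient oracles of [CBL22] at every noise level.

We will repeatedly pass from a convex function to the gauge of one of its sublevel sets.

**Lemma 2.** *Let $G$ be convex and $C^1$ with $G(0)=0$, and define its gauge by $N(y)=\inf\{t>0:G(y/t)\le1\}$. Then $N$ is convex and positively homogeneous, and $N^2$ is $C^1$. Suppose $N(y)>0$, and put $u=y/N(y)$ and $S=\langle\nabla G(u),u\rangle$.*

*(a) We have $S\ge1$ and $\lambda:=\langle\nabla N(y),v\rangle=\langle\nabla G(u),v\rangle/S$. If $G$ is $C^2$ near $u$, then $N$ is $C^2$ near $y$ and*
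$$
\nabla^2(N^2/2)(y)[v]=\lambda^2+S^{-1}\nabla^2G(u)[v-\lambda u]. \tag{2}
$$

*(b) If another such function agrees with $G$ near $u$, then its gauge agrees with $N$ near $y$.*

*Proof.* The set $\{G\le1\}$ is a convex neighborhood of $0$, so $N$ is convex, positively homogeneous and Lipschitz. Convexity gives $S\ge G(u)-G(0)=1$. Hence a ray from the origin meets $\{G=1\}$ at most once, which proves (b).

The implicit function theorem now applies to $G(y/N(y))=1$. Let $u(t)=(y+tv)/N(y+tv)$. Then $u'=(v-N'u)/N$ and $u''=-(N''u+2N'u')/N$. Differentiating $G(u(t))=1$ once gives the formula for $\lambda$. Differentiating twice gives $NN''=S^{-1}\nabla^2G(u)[v-\lambda u]$, which is (2). Finally, $N^2$ is also $C^1$ at the zeros of $N$, because $N$ is Lipschitz. ∎

## 3 A Strongly Convex Chain in $\ell_\infty$

The main ingredient is a function of $T+1$ variables that reveals its coordinates one at a time, although its $\ell_\infty$ condition number is only $T$ times a polylogarithmic factor. Call $\tau=(\tau_0,\dots,\tau_T)$ *regular* if its coordinates are distinct.

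**Proposition 3.** *Let $T=2^m$ with $m\ge3$, and let $\varepsilon=1/(2^{13}(m+1)T)$. There is a convex $C^1$ function $\Phi:\mathbb R^{T+1}\to\mathbb R$ with $\Phi(0)=0$ that is $C^2$ on the regular points and has the following properties.*

*(a) (Conditioning.) At regular points,*
$$\frac{\|v\|_\infty^2}{Cm^4}\le\nabla^2\Phi(\tau)[v]\le Cm^2T\|v\|_\infty^2 .$$

*(b) (Chain property.) There are numbers $\nu_0,\dots,\nu_T\in[0,m+1]$ and convex $C^1$ functions $g_{-1},\dots,g_{T-1}$ vanishing at $0$ such that, whenever $|\tau_k|<\varepsilon$ for all $k>j$,*
$$\Phi(\tau)=g_j(\tau_0,\dots,\tau_{j+1})+\frac12\sum_{k>j+1}\nu_k\tau_k^2 .$$

*(c) (Gap.) We have $\Phi\ge-1$ everywhere, $\Phi(\tau)\ge-3/16$ if $\tau_T\le\varepsilon$, and $\Phi(4,\dots,4)\le-7/16$.*

*(d) (Radial bounds.) If $\Phi(\tau)\le1$, then $\|\tau\|_\infty\le Cm^2$. If $\tau$ is also regular, then $\langle\nabla\Phi(\tau),\tau\rangle\le Cm^2$ and $\nabla^2\Phi(\tau)[\tau]\le Cm^2$.*

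The proof is in Appendix A. Property (b) is a variant of the robust zero-chain property of [CDHS20].

To see what is new, consider the standard chain, a smoothing of $\max_k(-\tau_k-k/T)$ [Nem94, GN15]. It has smoothness about $T$ and no strong convexity. In a lower bound, each coordinate carries a hidden sign. By the argument after Definition 1, a $1$-strongly convex regularizer that ignores these signs costs at least $T/2$ on average at the hidden minimizer. The chain must be multiplied by $T$ to compensate, and the condition number becomes $T^2$.

Our regularizer instead ties distant coordinates together. Each dyadic interval contributes a smooth maximum of three kinds of terms. One anchors its left endpoint, one ties its two endpoints, and one is a short chain inside the interval. The short chain dominates whenever the tie would reveal a coordinate too early. An induction on scale shows that strong convexity holds whichever terms dominate.

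## 4 Lower Bounds for First Order Methods in $\ell_p$

**Theorem 4.** *Let $2<p\le\infty$. For all sufficiently large $d$, all $\kappa\ge d^{1-2/p}\log^{12}d$ and all $n\le d^{\gamma_p}/\log^9d$,*
$$
\inf_{\mathsf{Alg}}\ \sup_{f\in\mathcal F_p(d,\kappa)}\mathrm{TV}\big(\mathsf{Alg}[n;f],\pi_f\big)\ \ge\ 1-\frac1d,
$$
*where the infimum is over all $n$-round samplers.*

**Proof of Corollary 1.** Take the largest $d$ with $d^{1-2/p}\log^{12}d\le\kappa$. Then $d^{\gamma_p}/\log^9d=\widetilde\Omega(\kappa^{\theta_p})$. ∎

**How does this compare with optimization?** For finite $p\ge2$, the method of [NN85] has error $O_p(\kappa R^2/n^{1+2/p})$ after $n$ queries, when started at $\ell_p$ distance $R$ from the minimizer. Under (1), it therefore halves that distance in $O_p(\kappa^{p/(p+2)})$ queries. For $2<p\le2+2\sqrt2$ this is exactly our exponent. In this range, up to logarithms, drawing one sample with the minimizer in hand costs at least as much as finding an unknown minimizer.

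**What happens for $p<2$?** We use a result of Chewi et al. [CdDL+24, Section 4]. There is a universal $c>0$ such that, for large $k$, sampling every $\mathcal N(0,A^{-1})$ on $\mathbb R^k$ with $I\preceq A\preceq k^2I$ to total variation error $c$ requires at least $ck$ value and gradient queries.

**Proposition 5.** *For $1\le p<2$ and large $d$, achieving error $c$ on $\mathcal F_p(d,3d^{2/p-1})$ requires $\Omega(d^{(2-p)/(2+p)})$ queries in total.*

*Proof.* Let $k=\lfloor d^{(2-p)/(2+p)}\rfloor$ and $b=\lfloor d/k\rfloor$. Let the columns of $U\in\mathbb R^{d\times k}$ be the indicators of $k$ disjoint sets of size $b$, divided by $\sqrt b$. Hölder's inequality gives $|U^\top v|^2\le b^{1-2/p}\|v\|_p^2\le2k^{-2}\|v\|_p^2$. Hence
$$f(x)=\tfrac12d^{2/p-1}\big(|x|^2+x^\top U(A-I)U^\top x\big)$$
belongs to the class. A query to $f$ can be answered with one query to the $k$-dimensional Gaussian, and $d^{1/p-1/2}U^\top$ maps $\pi_f$ to $\mathcal N(0,A^{-1})$. ∎

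### Proof Details for Theorem 4

From now on, $d$ is sufficiently large in terms of $p$.

**Parameters.** Put $\gamma=\gamma_p$ and $\zeta=\max\{1/p,\gamma/2\}$. By the definition of $\gamma_p$,
$$\gamma(1+2/p)+2\zeta\le1 .$$
In particular $\gamma+2\zeta\le1$, $\gamma\le1/2$ and $\zeta+3\gamma/2\le1$. Let $L=\lceil\log_2d\rceil$, and let $T=2^m$ be the largest power of two not exceeding $d^\gamma/L^8$. Set
$$
D=d^{1-2/p},\qquad h=d^{-\zeta},\qquad b=\Big\lfloor\frac d{2T}\Big\rfloor,\qquad\varepsilon_0=\frac{L^3}{bh\sqrt T}.
$$
Take $\Phi$, $\varepsilon$ and $\nu_k$ from Proposition 3. Since $b\ge d/(4T)$, the inequalities between the exponents give
$$
hd^{1/p}\le1,\quad h\sqrt T\le L^{-4},\quad \frac{T}{h^2b^{2/p}}\le4D,\quad T\le D,\quad bh^2\ge m+1,\quad\varepsilon_0\le\varepsilon. \tag{3}
$$

**Hidden directions.** Fix $b$ disjoint groups of $2T$ coordinates each. Independently in each group, choose a uniformly random list of $T+1$ distinct coordinates, indexed by $0,\dots,T$, and give them independent uniform signs. Let $s_k\in\{0,\pm1\}^d$ carry the sign of the $k$th listed coordinate of every group and be zero elsewhere. The vectors $s=(s_0,\dots,s_T)$ have disjoint supports of size $b$. Define
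$$
\tau_k(x)=\frac{\langle s_k,x\rangle}{bh},\qquad Px=h\sum_k\tau_k(x)s_k,\qquad x^\perp=x-Px .
$$
Then $P$ is the orthogonal projection onto the span of the $s_k$, and $|Px|^2=bh^2|\tau(x)|^2$.

**The targets.** Let $H$ be the even $C^2$ function with $H(0)=H'(0)=0$ and $H''(t)=\min\{1,(2-|t|/\varepsilon_0)_+\}$. It equals $t^2/2$ on $[-\varepsilon_0,\varepsilon_0]$. Since $H''$ is nonincreasing on $[0,\infty)$ and vanishes beyond $2\varepsilon_0$,
$$
0\le t^2H''(t)\le tH'(t)\le2H(t)\le4\varepsilon_0|t|. \tag{4}
$$
Define the convex function
$$
F_s(x)=\frac12|x^\perp|^2+\sum_{k=0}^T(bh^2-\nu_k)H(\tau_k(x))+\Phi(\tau(x))+\frac T2\|x\|_{2L}^2 . \tag{5}
$$
Let $K_s=\{F_s\le1\}$, and let $\rho_s$ be the gauge of $F_s$. Our potentials are
$$f_s=\tfrac12L^7\rho_s^2 .$$

The second term of (5) completes $|x^\perp|^2$ to $|x|^2$ along the undiscovered directions, which hides them. A function with a similar purpose is the "wall" of [BJL+19]. The last term limits how much a point of $K_s$ can concentrate on a few coordinates. Passing to the gauge places the minimizer at the origin and makes distant queries useless.

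The first three inequalities in (3) explain the exponent. Strong convexity requires $h\le d^{-1/p}$. Hiding the directions at negligible cost requires $h\ll T^{-1/2}$. Smoothness requires $T^{1+2/p}\lesssim dh^2$. The two restrictions on $h$ produce the two branches of $\gamma_p$.

*Proof of Theorem 4.* Lemma 7 shows that every $f_s$ belongs to $\mathcal F_p(d,\kappa)$, and our choice of $T$ gives $n\le T$. Consider the cone
$$B_s=\{x:\tau_T(x)\le\varepsilon\rho_s(x)\}.$$
As in the randomization criterion of [CBL22], we compare two average risks, here for the loss $\mathbb I(x\in B_s)$:
$$
\max_s\mathrm{TV}(\mathsf{Alg}[n;f_s],\pi_{f_s})\ \ge\ \underbrace{\mathbb E_s\,\mathsf{Alg}[n;f_s](B_s)}_{\Psi_1}-\underbrace{\mathbb E_s\,\pi_{f_s}(B_s)}_{\Psi_2}.
$$
The sampler learns at most one hidden direction per round, which gives $\Psi_1\ge1-1/(2d)$ (Lemma 8). Almost all the volume of $K_s$ lies outside $B_s$, which gives $\Psi_2\le e^{-d/100}$ (Lemma 9). Thus $\Psi_1-\Psi_2\ge1-1/d$. ∎

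## 5 Discussion and Open Problems

We have not proved a matching upper bound for sampling. For $2<p\le2+2\sqrt2$, any larger exponent would make sampling polynomially harder than minimization. For larger $p$, we do not know whether the decline of $\theta_p$ toward $1/2$ is real or is a limit of our construction. Whether the exponent can exceed $1/2$ for $p=\infty$, or for $p<2$, is also open.

Our targets have a known mode, but their means depend on the hidden directions. The argument therefore does not cover a sampler that is given the mean or a warm start. It would be interesting to know whether either restores a $\sqrt\kappa$ rate.

Finally, our bound does not use noise. It remains open whether the costs of noise and of conditioning can multiply in $\ell_p$.

## Appendix A. Proof of Proposition 3

### A.1 A Homogeneous Smooth Maximum

Let $0<\delta\le1/4$. For vectors $y$ with at most $T=2^m$ entries, let $M_\delta$ be the gauge of
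$$G(y)=\sum_i\big((y_i-1+\delta)_+/\delta\big)^m .$$
It is convex and nondecreasing in each entry. For a single entry, $M_\delta(y_1)=(y_1)_+$. Put $\bar y=(\max_iy_i)_+$.

**Lemma 6.** *We have $\bar y\le M_\delta(y)\le\frac43\bar y$. If $\bar y>0$, then:*

*(a) Deleting entries that are at most $(1-\delta)\bar y$ does not change $M_\delta(y)$.*

*(b) $M_\delta$ is $C^2$ near $y$. Its partial derivatives are nonnegative and their sum lies in $[1,4/3]$. Moreover $\partial_iM_\delta(y)>0$ only if $y_i>\frac34M_\delta(y)$.*

*(c) $\ \frac12\min_{i:\,y_i>0}v_i^2\le\nabla^2(M_\delta^2/2)(y)[v]\le C(m/\delta)\|v\|_\infty^2$.*

*Proof.* The inequality $G(y/t)\le1$ requires $t\ge\bar y$, and it holds for every positive $t\ge\bar y/(1-\delta)$. This proves the first claim. For $t\ge\bar y$, the entries in (a) contribute nothing to $G(y/t)$, which proves (a).

Let $u=y/M_\delta(y)$ and $t_i=(u_i-1+\delta)_+/\delta$. Then $\sum t_i^m=1$, and $1-\delta<u_i\le1$ whenever $t_i>0$. Put $Z=\sum t_i^{m-1}u_i$. Lemma 2 gives $\partial_iM_\delta=t_i^{m-1}/Z$, which proves (b). It also gives
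$$
\nabla^2(M_\delta^2/2)[v]=\lambda^2+\sum_ia_i(v_i-\lambda u_i)^2,\qquad a_i=\frac{(m-1)t_i^{m-2}}{\delta Z},
$$
where $|\lambda|\le\frac43\|v\|_\infty$. We have $3/4\le Z\le\sum t_i^{m-2}\le T^{2/m}=4$, using Hölder's inequality for the last bound. Hence $1\le\sum a_i\le6m/\delta$. The upper bound in (c) follows. The lower bound follows because $\lambda^2+(v_i-\lambda u_i)^2\ge v_i^2/2$ whenever $t_i>0$. ∎

### A.2 The Construction

A *dyadic interval* is an interval $I=[i,i+\ell]\subseteq[0,T]$ in which $\ell\ge1$ is a power of two dividing $i$. For such an interval and for integers $0<k<\ell$, put
$$
\eta_I=128\,\ell\varepsilon,\qquad c_k=\frac12-\frac k{4\ell},\qquad w_k=c_k\tau_i-\tau_{i+k}.
$$
Define
$$
W_I=M_{1/(4\ell)}(w_1,\dots,w_{\ell-1}),\qquad 
N_I=M_{1/4}\Big(\eta_I-\tau_i,\ \frac{\tau_i-\tau_{i+\ell}}2,\ \frac{\tau_{i+\ell}-\tau_i}2,\ 4W_I\Big),
$$
omitting the last entry when $\ell=1$. Finally, set
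$$
\Phi_I=\frac12N_I^2+\eta_I\tau_i-\frac12\eta_I^2,\qquad\Phi=\sum_I\Phi_I+\frac{\tau_T^2}{32}-\frac{\tau_0}4 .
$$
The lengths of all dyadic intervals add up to $(m+1)T$, so $\sum_I\eta_I=1/64$.

Each $N_I$ is nonnegative, convex and Lipschitz. It is $C^2$ wherever it is positive: either $W_I>0$ there, or the last entry can be deleted in a neighborhood. At regular points every $N_I$ is positive. Hence $\Phi$ is convex, $C^1$ everywhere, and $C^2$ on the regular points.

### A.3 Verification of the Four Properties

**Conditioning.** Fix a regular $\tau$ and a direction $v$, and let $q=M_{1/4}^2/2$. Let $y$ be the list of entries defining $N_I$, with the last one dropped if $W_I=0$. Let $y'$ be its derivative along $v$. The chain rule gives
$$
\nabla^2\Phi_I[v]=\nabla^2q(y)[y']+4N_I\,\partial_4M_{1/4}(y)\,\nabla^2W_I[v],
$$
where the second term is absent if the last entry was dropped or omitted. Both terms are nonnegative.

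We have $\|y'\|_\infty\le C\|v\|_\infty$. If the second term is nonzero, then $N_I\le6W_I$ by Lemma 6(b). Also $W_I\nabla^2W_I\preceq\nabla^2(W_I^2/2)$. Lemma 6(c) therefore gives $\nabla^2\Phi_I[v]\le Cm\ell\|v\|_\infty^2$. Summing over $I$ proves the upper bound.

For the lower bound, put $E=4\sqrt{\nabla^2\Phi[v]}$, so that $|v_T|\le E$. By Lemma 6(b,c), each dyadic interval satisfies at least one of the following:

1. $|v_i|\le E$.
2. $|v_i-v_{i+\ell}|\le E$. In this case we call the interval *tied*.
3. $\big|\sum_{0<k<\ell}\omega_k(c_kv_i-v_{i+k})\big|\le E$ for some probability vector $\omega$.

We claim that an untied interval $[i,i+2^r]$ has $|v_i|\le(r+2)^2E$, and argue by induction on $r$. Case 1 is immediate, and it is the only possibility when $r=0$.

In case 3, use the binary expansion of $k$ to split each $[i,i+k]$ into at most $r$ consecutive dyadic intervals, each of length at most $2^{r-1}$. Suppose that, for some $k$, one of these is untied. Applying the induction hypothesis to the first untied one gives $|v_i|\le rE+(r+1)^2E$. Otherwise $|v_i-v_{i+k}|\le rE$ for all $k$. Since $c_k\le1/2$, we then have
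$$\tfrac12|v_i|\le\Big|\sum_k\omega_k(c_k-1)v_i\Big|\le(r+1)E .$$
This proves the claim.

Now split any $[k,T]$ into at most $m$ consecutive dyadic intervals. Follow them up to the first untied one, or up to $T$ if all are tied. This gives $|v_k|\le mE+(m+2)^2E$ and completes the proof of (a).

**Chain property.** Suppose $|\tau_k|<\varepsilon$ for all $k>j$. Fix $I=[i,i+\ell]$ and write $a=\tau_i$. There are three cases.

*Case $i+\ell\le j+1$.* Then $\Phi_I$ involves only $\tau_0,\dots,\tau_{j+1}$.

*Case $i>j$.* The first entry of $N_I$ exceeds $127\ell\varepsilon$, and the others are at most $8\varepsilon$. By Lemma 6(a), $N_I=\eta_I-a$, so $\Phi_I=a^2/2$.

*Case $i<j+1<i+\ell$.* Let $k_0=j+1-i$ and $\widetilde W=M_{1/(4\ell)}(w_1,\dots,w_{k_0})$. We show that
$$N_I=M_{1/4}(\eta_I-a,\,4\widetilde W). \tag{6}$$

First suppose $a\ge16\ell\varepsilon$. Then $0<a/4-\varepsilon\le w_{k_0}\le a/2$. For $k>k_0$,
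$$w_{k_0}-w_k\ge\frac a{4\ell}-2\varepsilon\ge\frac a{8\ell}\ge\frac{w_{k_0}}{4\ell}.$$
So these $w_k$ can be deleted, and $W_I=\widetilde W$. In addition,
$$\tfrac12|a-\tau_{i+\ell}|\le\tfrac12(a+\varepsilon)\le3(a/4-\varepsilon)\le\tfrac34\cdot4W_I .$$
So the two middle entries of $N_I$ can be deleted, and (6) holds.

Now suppose $a<16\ell\varepsilon$. Then $\eta_I-a\ge\max\{112\ell\varepsilon,|a|+\varepsilon\}$, so the middle entries can again be deleted. For $k>k_0$ we have $w_k\le9\ell\varepsilon$. If some entry of $W_I$ is at least $12\ell\varepsilon$, it follows that $W_I=\widetilde W$. If not, then $4W_I$ and $4\widetilde W$ are both at most $64\ell\varepsilon$, and both sides of (6) equal $\eta_I-a$. This proves (6).

The right side of (6) is nonnegative and convex, involves only $\tau_0,\dots,\tau_{j+1}$, and has a $C^1$ square by the argument of A.2. Summing the three cases gives (b). Here $\nu_T=1/16$, and for $k<T$, $\nu_k$ is the number of dyadic intervals with left endpoint $k$. Taking $j=-1$ and $\tau=0$ shows that $\Phi(0)=0$, and hence $g_j(0)=0$ for every $j$.

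**Gap.** Since $N_I\ge(\eta_I-\tau_i)_+$, every $\Phi_I$ is nonnegative. Keep only $I=[0,T]$, and put $\eta=\eta_{[0,T]}\le1/256$ and $\phi=\frac14-\eta$. Using $N_I\ge\frac12|\tau_0-\tau_T|$, we get
$$
\Phi\ge\frac{(\tau_0-\tau_T)^2}8+\frac{\tau_T^2}{32}-\phi\tau_0-\frac{\eta^2}2\ge-\frac18-\phi\tau_T+\frac{\tau_T^2}{32}-\frac{\eta^2}2 .
$$
Both lower bounds in (c) follow. At $(4,\dots,4)$ every $N_I$ vanishes, so $\Phi\le4\sum_I\eta_I+\frac12-1=-\frac7{16}$ there.

**Radial bounds.** Suppose $\Phi(\tau)\le1$. By (a) and (c),
$$-1\le\Phi(\tau/2)\le\tfrac12\Phi(\tau)-\|\tau\|_\infty^2/(Cm^4),$$
so $\|\tau\|_\infty\le Cm^2$. The definition of $\Phi$ then gives $\sum_IN_I^2+\tau_T^2\le Cm^2$.

Let $\tau$ also be regular. Because $W_I$ is positively homogeneous, the entries of $N_I$ at $t\tau$ are $\eta_Ie_1+t(y-\eta_Ie_1)$ for $t>0$. The function $q$ is convex, nondecreasing and homogeneous of degree two. Hence
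$$
\langle\nabla q(y),y-\eta_Ie_1\rangle\le N_I^2,\qquad\nabla^2q(y)[y-\eta_Ie_1]\le2N_I^2+Cm\eta_I^2 .
$$
Summing over $I$ and adding the linear and quadratic terms of $\Phi$ proves (d). ∎

## Appendix B. Additional Proof Details for Theorem 4

We drop the subscript $s$. Note that $\|x\|_\infty\le\|x\|_{2L}\le2\|x\|_\infty$. The terms of (5) other than $\Phi$ are nonnegative, and $\Phi\ge-1$. On $K$, therefore, those terms sum to at most $2$, and $\Phi\le1$. In particular, for $x\in K$,
$$
|x^\perp|\le2,\qquad\sqrt T\|x\|_{2L}\le2,\qquad\|\tau(x)\|_\infty\le CL^2. \tag{7}
$$
So $K$ is bounded, and $\rho(x)>0$ for $x\ne0$.

### B.1 Conditioning of the Potentials

**Lemma 7.** *Every $f_s$ belongs to $\mathcal F_p(d,D\log^{12}d)$.*

*Proof.* By (3) and Hölder's inequality,
$$
\|v\|_p\le|v^\perp|+\|\tau(v)\|_\infty,\qquad T\|\tau(v)\|_\infty^2\le\frac{T\|v\|_p^2}{h^2b^{2/p}}\le4D\|v\|_p^2 .
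$$
Together, the first two terms of (5) have Hessian form at most $|v|^2\le D\|v\|_p^2$. The last term has Hessian form at most $(2L-1)T\|v\|_{2L}^2\le8LD\|v\|_p^2$. By Proposition 3(a), wherever $\tau(x)$ is regular,
$$
\frac{\|v\|_p^2}{CL^4}\le\nabla^2F(x)[v]\le CL^2D\|v\|_p^2. \tag{8}
$$

Fix such an $x$ and let $u=x/\rho(x)$. The first and last terms of (5) are homogeneous of degree two. Combining this with (4), (7) and Proposition 3(d) gives
$$
1\le S=\langle\nabla F(u),u\rangle\le CL^2,\qquad\nabla^2F(u)[u]\le CL^2,\qquad\|u\|_p\le CL^2 .
$$
For all real $t$, the upper bound in (8) gives
$$-1\le F(u+tv)\le1+t\langle\nabla F(u),v\rangle+Ct^2L^2D\|v\|_p^2 .$$
Optimizing over $t$ shows that $\lambda=\langle\nabla F(u),v\rangle/S$ satisfies $\lambda^2\le CL^2D\|v\|_p^2$.

Write $Q=\nabla^2(\rho^2/2)(x)[v]$. Formula (2) now yields
$$
Q\le\lambda^2+2\nabla^2F(u)[v]+2\lambda^2\nabla^2F(u)[u]\le CL^4D\|v\|_p^2
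$$
and
$$
\|v\|_p^2\le2\|v-\lambda u\|_p^2+2\lambda^2\|u\|_p^2\le CL^4SQ+CL^4Q\le CL^6Q .
$$
Multiplying $Q$ by $L^7$ gives the Hessian bounds required for (1), outside finitely many hyperplanes. By Lemma 2, $f$ is $C^1$. It is nonnegative and vanishes at $0$, so $\nabla f(0)=0$. ∎

### B.2 Lower Bound on $\Psi_1$

**Lemma 8.** *If $n\le T$, then $\Psi_1\ge1-1/(2d)$.*

*Proof.* **Truncated potentials.** For $-1\le j\le T-1$, define
$$
F^{(j)}(x)=\frac{|x|^2}2-\frac{bh^2}2\sum_{k\le j+1}\tau_k^2+\sum_{k\le j+1}(bh^2-\nu_k)H(\tau_k)+g_j(\tau_0,\dots,\tau_{j+1})+\frac T2\|x\|_{2L}^2,
$$
where $\tau=\tau(x)$. Its first two terms form half the squared distance to a subspace. So $F^{(j)}$ is convex and $C^1$, vanishes at $0$, and depends only on $s_0,\dots,s_{j+1}$. Let $f^{(j)}$ be $L^7/2$ times the square of its gauge.

By Proposition 3(b) and the definition of $H$, we have $F=F^{(j)}$ on the open set
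$$\Omega_j=\{u:|\tau_k(u)|<\varepsilon_0\text{ for all }k>j\}.$$
Call $x$ *$j$-typical* if $x=0$ or $x/\rho(x)\in\Omega_j$. At a $j$-typical point, $f$ and $f^{(j)}$ have the same value and gradient. For $x\neq0$ this is Lemma 2(b), and at $x=0$ both values and both gradients vanish. Every $j$-typical point also lies in $B$.

**A fixed point is typical.** Condition on $s_0,\dots,s_j$ and fix $x\ne0$. Let $z$ be $x$ with its entries on the supports of $s_0,\dots,s_j$ set to zero, and put $R=\max\{|z|,\sqrt T\|z\|_\infty\}$.

Each group has at least $T$ coordinates left. For $k>j$, the variable $\langle s_k,x\rangle=\langle s_k,z\rangle$ is therefore a sum of $b$ independent centered terms. Each is bounded by $R/\sqrt T$, and their total variance is at most $R^2/T$. By Bernstein's inequality, except with probability $2(T+1)e^{-2L^2}$,
$$
|\langle s_k,x\rangle|\le2L^2R/\sqrt T\qquad\text{for all }k>j. \tag{9}
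$$

On this event $|Pz|^2\le8L^4R^2/b\le R^2/4$. The vectors $z^\perp$ and $(x-z)^\perp$ have disjoint supports, so $|x^\perp|\ge|z^\perp|\ge|z|-R/2$. Hence either $|x^\perp|\ge R/2$ or $\sqrt T\|x\|_\infty\ge R$. In both cases (7), applied to $x/\rho(x)$, gives $\rho(x)\ge R/4$. By (9), for all $k>j$,
$$|\tau_k(x/\rho(x))|\le\frac{8L^2}{bh\sqrt T}<\varepsilon_0 .$$
So $x$ is $j$-typical.

**Adaptive queries.** Fix the sampler's seed and number the rounds $t=0,\dots,n-1$. Consider an auxiliary run in which round $t$ is answered using $f^{(t-1)}$. In this run the queries of round $t$ depend only on $s_0,\dots,s_{t-1}$, and the output depends only on $s_0,\dots,s_{n-1}$.

There are at most $e^{L^2}$ queries per round. By a union bound, with probability at least
$$1-2(T+1)^2e^{-L^2}\ge1-1/(2d),$$
every query of every round $t$ is $(t-1)$-typical and the output is $(n-1)$-typical. On this event all the auxiliary answers are correct for $f$. By induction on $t$, the auxiliary run is then the true run, and its output lies in $B$. Averaging over the seed completes the proof. ∎

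### B.3 Upper Bound on $\Psi_2$

**Lemma 9.** *For every $s$, we have $\pi_{f_s}(B_s)\le e^{-d/100}$.*

*Proof.* The density of $\pi_f$ is a decreasing function of $\rho$, so $\pi_f$ is a mixture of uniform distributions on dilates of $K$. Since $B$ is a cone,
$$\pi_f(B)=\mathrm{vol}(K\cap B)/\mathrm{vol}(K).$$
Let $x^*=4h\sum_ks_k$, so that $\tau(x^*)=(4,\dots,4)$. Consider the affine map
$$\mathcal A(x)=1.02\,x^\perp+\tfrac12(Px+x^*).$$
We claim that it sends $K\cap B$ into $K$.

Write $F=U+V$, where $U(x)=\frac12|x^\perp|^2+\frac T2\|x\|_{2L}^2$ and $V$ is a convex function of $\tau(x)$. Let $x\in K\cap B$. Then $\tau_T(x)\le\varepsilon$, so $V(x)\ge-3/16$ by Proposition 3(c). By the same proposition, (3) and (4),
$$V(x^*)\le-\frac7{16}+8(T+1)bh^2\varepsilon_0\le-\frac7{16}+\frac{16}L .$$
Convexity then gives
$$V(\mathcal A(x))\le V(x)-\frac18+\frac8L .$$

Next, $\mathcal A(x)-1.02x=\frac12x^*-0.52\,Px$. By (3) and (7),
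$$\sqrt T\,\|\mathcal A(x)-1.02x\|_{2L}\le C\sqrt T\,hL^2\le C/L^2 .$$
Since $U(x)\le2$, it follows that
$$U(\mathcal A(x))\le1.02^2\,U(x)+C/L^2\le U(x)+0.09 .$$
Adding the two estimates gives $F(\mathcal A(x))\le F(x)\le1$ for large $d$, which proves the claim.

The Jacobian of $\mathcal A$ is $1.02^{\,d-T-1}2^{-T-1}$. This is at least $e^{d/100}$ because $T\le\sqrt d$. Hence $\mathrm{vol}(K\cap B)\le e^{-d/100}\,\mathrm{vol}(K)$. ∎
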